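\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Question}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Point}{\mathrm{POINT}_3}

\title{Short proofs for private online learning and prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanyal recently proved that an $(\epsilon,\delta)$-private online learner
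for a class of Littlestone dimension $d\ge2$ can be forced to make
$\Omega(\min\{T,(d/\epsilon)\log^{2/3}(2+\epsilon T/d),d/\delta\})$
expected mistakes on a realisable stream of length $T$, with a
corresponding bound for point functions on three elements. We give a
short, self-contained proof. It tracks one quantity, the second moment of
the learner's error rate on an interval, and controls it with Hilbert's
inequality. It uses no posteriors or likelihood ratios, treats all
$0<\epsilon\le1$ at once, and does not need the assumption
$\delta\le\min\{\epsilon^2,1/4\}$. We also give a short proof of Sanyal's
companion theorem, that jointly private prediction has a mistake bound
independent of $T$. Our predictor makes
$O(d^4\epsilon^{-2}\log^2(2d/\delta))$ mistakes with probability one. The
earlier bound held in expectation and was doubly exponential in $d^2$.
\end{abstract}

\section{Introduction}

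A class $\cH$ of Littlestone dimension $d$ can be learned online with at
most $d$ mistakes, however long the realisable stream is, and no
deterministic learner can guarantee fewer~\cite{Lit88}. Sanyal and
Ramponi~\cite{SR22} asked whether the horizon $T$ must enter the mistake
bound once the learner is required to be differentially private.

\medskip
\noindent\textbf{Private online learning}
For fixed $d$ and fixed privacy parameters, about $\log T$ mistakes
suffice~\cite{GL21,Lyu26}. The first lower bounds of this order needed an
assumption on the learner~\cite{DSS24}, a domain growing with
$T$~\cite{CLNSS24}, or a very small $\delta$~\cite{LWY24}. The main theorem
of Sanyal~\cite{San26} needs none of these. It gives $\Omega(\log^{2/3}T)$
mistakes for the class $\Point$ of point functions on three elements, even
when $\delta=1/\log T$.

That proof is the only one we know of. It hides a random label in the
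stream and bounds what the learner's whole transcript reveals about it,
through coupled recursions for the variance of a posterior and the
variance of a family of clipped likelihood ratios. The recursions are
proved at $\epsilon=1/100$, and two reductions then reach smaller and
larger $\epsilon$.

\begin{question}
Can the exponent $2/3$ be obtained by looking only at how often the
learner's hypotheses are wrong?
\end{question}

\noindent We show that it can. With the convention $1/0=\infty$, write
\[
  \psi(T)=\min\Bigl\{T,\ \frac1\epsilon\log^{2/3}(2+\epsilon T),\
  \frac1\delta\Bigr\}.
\]

\begin{theorem}\label{thm:point}
Let $0<\epsilon\le1$, $0\le\delta<1$ and $T\ge1$. Given any
$(\epsilon,\delta)$-private online learner of $\Point$, some fixed
realisable stream of length $T$ forces $\E[M_T]\ge10^{-4}\psi(T)$, where
$M_T$ is the number of mistakes.
\end{theorem}

At $\epsilon=1/100$ we have $\psi(T)\ge\min\{\log^{2/3}(2T),1/\delta\}$,
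because $T\ge\log(2T)$ and
$\log(2+\epsilon T)\ge\epsilon\log(2+T)\ge\frac\epsilon2\log(2T)$. This
recovers the bound of~\cite{San26}. Table~\ref{tab:comparison} compares
the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.16\linewidth}p{0.40\linewidth}p{0.36\linewidth}@{}}
\toprule
 & Sanyal~\cite{San26} & This paper\\
\midrule
Potential & Two, coupled: variance of a posterior and variance of
  likelihood ratios & One: squared error rate\\
Use of privacy & Clipped likelihood ratios and their mixtures
  & Group privacy for a bounded statistic\\
General $\epsilon$ & Reductions by random offsets and by subsampling
  & No reduction\\
Range of $\delta$ & $\delta\le1/4$, and $\delta\le\epsilon^2$ for general
  $\epsilon$ & All $\delta<1$\\
\bottomrule
\end{tabular}
\caption{Two proofs of the $\log^{2/3}T$ lower bound.}
\label{tab:comparison}
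\end{table}

\medskip
\noindent\textbf{General Littlestone classes}
The usual walk down a shattered tree~\cite{DSS24,LWY24,San26} gives the
general lower bound of~\cite{San26}, now for every $\delta$.

\begin{theorem}\label{thm:dimension}
Let $2\le d=\Ldim(\cH)<\infty$, $0<\epsilon\le1$, $0\le\delta<1$ and
$T\ge1$. Given any $(\epsilon,\delta)$-private online learner of $\cH$,
some fixed realisable stream of length $T$ forces
\[
  \E[M_T]\ge\frac{1}{4\cdot10^{4}}\min\Bigl\{T,\
  \frac d\epsilon\log^{2/3}\Bigl(2+\frac{\epsilon T}d\Bigr),\
  \frac d\delta\Bigr\}.
\]
\end{theorem}

If $T\ge(d/\epsilon)^2$, then $\epsilon T/d\ge\sqrt T$, and the bound is
$\Omega(\min\{(d/\epsilon)\log^{2/3}T,\ d/\delta\})$.

\medskip
\noindent\textbf{Private online prediction}
A predictor publishes one bit per round in place of a whole hypothesis.
For this model, the second result of~\cite{San26} is an expected mistake
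bound of $2^{2^{c(d+1)^2}}\epsilon^{-2}\log^2(2/(\epsilon\delta))$, with no
dependence on $T$. That paper leaves the following open.

\begin{question}
Is there a horizon-independent bound for jointly private prediction that is
polynomial in both $d$ and $\log(1/\delta)$?
\end{question}

\noindent A second short argument, independent of the first, gives such a
bound.

\begin{theorem}\label{thm:prediction}
Let $\cH\ne\varnothing$ have $d=\Ldim(\cH)<\infty$, and let
$0<\epsilon\le1$ and $0<\delta<1$. Some $(\epsilon,\delta)$-jointly private
predictor satisfies, on all realisable streams and with probability one,
\[
  M_T\le\frac{2^{17}(d+2)^4}{\epsilon^2}\log^2\frac{4(d+2)^2}\delta .
\]
\end{theorem}

This implies the prediction bound of~\cite{San26}. Together, the theorems
reprove its separation: for fixed $d\ge2$ and $\epsilon$, and
$\delta=\Theta(1/\log T)$, learning costs $\Omega(\log^{2/3}T)$ mistakes
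and prediction costs $O((\log\log T)^2)$.

\subsection{Problem setting and preliminaries}

\noindent\textbf{Setting}
We use the models of~\cite{San26}. A \emph{stream} is a sequence
$S=((x_t,y_t))_{t=1}^T$ in $\cX\times\{0,1\}$, fixed before the algorithm
runs. A sequence of examples is \emph{realisable} if one member of
$\cH\subseteq\{0,1\}^{\cX}$ labels all of it correctly. Two streams are
\emph{neighbours at $i$} if they coincide except possibly in round $i$.
Privacy is required on all streams, realisable or not. Logarithms are
natural, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Private online learning]
In round $t$, a \emph{learner} publishes $h_t:\cX\to\{0,1\}$ and only
afterwards receives $(x_t,y_t)$. It errs if $h_t(x_t)\ne y_t$. It is
\emph{$(\epsilon,\delta)$-private} if the laws $P,P'$ of $(h_1,\dots,h_T)$
on any two neighbours satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all
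events $E$.
\end{definition}

\begin{definition}[Jointly private online prediction]
In round $t$, a \emph{predictor} receives $x_t$, publishes a bit
$\hat y_t$, and then receives $y_t$. It errs if $\hat y_t\ne y_t$. It is
\emph{$(\epsilon,\delta)$-jointly private} if, for each $i$, the same
inequality holds for the laws of $(\hat y_t)_{t\ne i}$ on any two
neighbours at $i$.
\end{definition}

Label the internal nodes of a complete binary tree by points, and the two
edges below each node by $0$ and $1$. A class \emph{shatters} the tree if
it realises the sequence of examples along each root-to-leaf path. Its
\emph{Littlestone dimension} is the greatest depth of such a tree, with
$\Ldim(\varnothing)=-1$. The class $\Point$ consists of the functions
$f_j(x)=\one\{x=j\}$, $j\in[3]$, on the domain $[3]$.

The lower bound uses two classical facts, both proved in
Section~\ref{sec:lower-proofs}.

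\begin{fact}[Group privacy]\label{fact:group}
Suppose two streams differ in at most $q\le1/\epsilon$ rounds, and let
$\E,\E'$ denote expectations for an $(\epsilon,\delta)$-private learner run
on them. Then $\E'f\le3\,\E f+3q\delta$ for every $[0,1]$-valued measurable
function $f$ of the output.
\end{fact}

\begin{fact}[Hilbert's inequality, truncated]\label{fact:hilbert}
For every $m\ge1$ and every finitely supported real sequence
$(a_j)_{j\in\mathbb Z}$,
\[
  \sum_{i\in\mathbb Z}\Bigl(\sum_{r=1}^m\frac{a_{i+r}-a_{i-r}}r\Bigr)^2
  \le81\sum_{j\in\mathbb Z}a_j^2 .
\]
\end{fact}

\subsection{Technical ideas}

\noindent\textbf{Lower bound for private online learning.}
Start from a stream of dummy examples, into which we will insert copies of
one example $(x,b)$. For an interval $I$ of rounds, let $X_I$ be the
fraction of its hypotheses that mislabel $x$. An insertion at a random
place in $I$ is likely to cause a mistake as long as $\E X_I^2$ is bounded
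away from zero.

Cut $I$ into $m^2$ blocks, insert in a random block $i$, and continue
inside block $i+r$, where $r\in[m]$ has probability proportional to $1/r$.
Passing to a random block \emph{raises} the squared error rate by about
$\sigma^2$, the variance of the blocks' error rates. The insertion may
lower it. However, the insertion cannot affect block $i-r$, so its effect
on block $i+r$ equals its effect on the difference between these two
blocks. Averaged over $r$, that difference is a Hilbert transform divided
by about $\log m$. It therefore has size $O(\sigma/\log m)$ before the
insertion and, by privacy, size $O(\sigma/\log m+\delta)$ afterwards. The
net change is at least
\[
  \sigma^2-O\Bigl(\frac\sigma{\log m}+\delta\Bigr)
  \ \ge\ -O\Bigl(\frac1{\log^2m}+\delta\Bigr).
\]
For small $\delta$ we can thus afford $k\approx\log^2m$ insertions. They
need $m^{2k}=e^{O(k^{3/2})}$ rounds, which explains the exponent $2/3$.
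Inserting about $1/\epsilon$ copies at a time gives the factor
$1/\epsilon$.

\medskip
\noindent\textbf{Upper bound for private prediction.}
We first build a deterministic rule with $O(d^2)$ mistakes for which
changing one example changes only $O(d^2)$ later predictions, on any
stream. We then average its prediction over a random subsample of the past.
The vector of these averages has small $\ell_2$ sensitivity and bounded
$\ell_1$ sensitivity, both independent of $T$. Truncated Gaussian noise
makes it private, and rounding gives the predictions.

\subsection{Related work}

Apart from the wider ranges of parameters, the statements of
Theorems~\ref{thm:point} and~\ref{thm:dimension} are due to
Sanyal~\cite{San26}. We also keep the outline of that paper's adversary:
insertions at random places in nested intervals, with about $\log^{1/3}T$
scales per insertion, analysed through causality and a variance
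decomposition. Our comparison of blocks $i+r$ and $i-r$ is a relative of
its comparison between a real insertion and a counterfactual later one.
Streams made of one dummy and one informative example come
from~\cite{DSS24,LWY24}, and Cohen et al.~\cite{CLNSS24} analysed
insertions into shrinking intervals by a potential argument. What we add is
the potential $\E X_I^2$ and its one-stage estimate,
Lemma~\ref{lem:stage}.

The kernel $1/r$ is the classical way to extract a logarithm from a
triangular structure~\cite{KP70}. Dharangutte and Sanyal~\cite{DS26}
recently combined Hilbert's inequality with differential privacy in a lower
bound for PAC learning of thresholds. For continual counting, Harrison and
Leeman~\cite{HL26} compare block averages on the two sides of a changed
input and charge the differences to a variance; see also~\cite{BDL26}.

For prediction, Kaplan et al.~\cite{KMMNS23} give each example to a random
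copy of a non-private learner and publish a noisy vote, following the
subsample-and-aggregate method~\cite{NRS07,DF18}. They obtain
$\widetilde O(d^2\epsilon^{-2}\log^2(1/\delta)\log^2(T/\beta))$ mistakes
with probability $1-\beta$, under a stronger, adaptive notion of privacy.
Our averaging step and its mistake count are a version of theirs, with the
finite vote replaced by its expectation as in bagging~\cite{Bre96}. The
horizon was removed for point functions by the Mirror mechanism
of~\cite{CLNSS24}. The general result of~\cite{San26} combines Mirror with
the essential hypotheses of~\cite{Lyu26}; we need neither. Our new
ingredient is Lemma~\ref{lem:rule}. It draws on the Standard Optimal
Algorithm~\cite{Lit88}, on starting a learner at every
round~\cite{HS09}, on grouping suffixes by a monotone
statistic~\cite{BO07}, and on the least-recently-used rule for
paging~\cite{ST85}. The noise calculation is the usual one for the Gaussian
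mechanism~\cite{DR14}, with an extra term for truncation.

\section{Lower Bounds for Online Learning}

\subsection{Lower bound for POINT}\label{sec:point}

We prove a statement that does not mention the hypothesis class.

\begin{proposition}\label{prop:two}
Let $0<\epsilon\le1$, $0\le\delta<1$ and $T\ge1$. Fix a labelled example
$z_0$, a point $x$, and an $(\epsilon,\delta)$-private online learner.
There are a label $b$ and a stream in $\{z_0,(x,b)\}^T$ on which
$\E[M_T]\ge10^{-4}\psi(T)$.
\end{proposition}

Theorem~\ref{thm:point} is the case $z_0=(3,0)$ and $x=1$, in which the
stream is realised by $f_1$ or by $f_2$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Given $b$ and $A\subseteq[T]$, let $\E_A$ be expectation over the learner's
randomness when the stream has $(x,b)$ in the rounds of $A$ and $z_0$
elsewhere. For an interval $I$ of rounds, define
\[
  X_I=\frac1{|I|}\sum_{t\in I}\one\{h_t(x)\ne b\},
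  \qquad
  \Phi(A,I)=\E_A\bigl[X_I^2\bigr].
\]
The stream with $A=\varnothing$ does not depend on $b$, and the values of
$X_I$ for the two labels sum to one. So for any one interval $I$ we can
choose $b$ such that
\begin{equation}\label{eq:start}
  \E_\varnothing X_I\ge\tfrac12,
  \qquad\text{and hence}\qquad
  \Phi(\varnothing,I)\ge\tfrac14 .
\end{equation}

\noindent\textbf{One stage.}
Fix integers $1\le q\le1/\epsilon$ and $m\ge4$, and put $n=m^2$ and
$H=\sum_{r=1}^m1/r$. A stage starts from a pair $(A,I)$, where $A$ lies
before the interval $I$ and $qn$ divides $|I|$.
\begin{enumerate}[itemsep=0pt,topsep=3pt]
  \item Cut $I$ into $n$ equal consecutive blocks $I_1,\dots,I_n$, and cut
    each block into \emph{runs} of $q$ consecutive rounds.
  \item Draw $i$ uniformly from $\{m+1,\dots,n-m\}$ and a uniform run $R$
    of $I_i$. Independently, draw $r\in[m]$ with probability $w_r=1/(rH)$.
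  \item Move to $A'=A\cup R$ and $I'=I_{i+r}$.
\end{enumerate}
We write $\avg$ for expectation over these choices. The following lemma is
proved in Section~\ref{sec:lower-proofs}.

\begin{lemma}\label{lem:stage}
With $\eta=3000/H^2+3q\delta$,
\[
  \avg\Phi(A',I')\ge\Phi(A,I)-\eta
  \qquad\text{and}\qquad
  \avg\E_{A'}X_R\ge\tfrac13\bigl(\Phi(A,I)-\eta\bigr).
\]
\end{lemma}

\noindent\textbf{Repeating the stage.}
Write $\psi=\psi(T)$, and suppose first that $\epsilon\psi\ge100$. Take
\[
  q=\lfloor1/\epsilon\rfloor,\qquad
  k=\lfloor\epsilon\psi/100\rfloor,\qquad
  m=\bigl\lceil e^{200\sqrt k}\bigr\rceil .
\]
Since $H\ge\log m$ and $kq\delta\le\psi\delta/100\le1/100$, we have
$k\eta\le3000/200^2+3/100\le1/8$. Since
$k\le\frac1{100}\log^{2/3}(2+\epsilon T)$ and $\epsilon T\ge100$, we also
have
\[
  qn^k\le\epsilon^{-1}e^{500k^{3/2}}
      \le\epsilon^{-1}\sqrt{2+\epsilon T}\le T .
\]
We can therefore perform $k$ stages, starting from $A=\varnothing$ and
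$I=[qn^k]$, with $b$ as in~\eqref{eq:start}.

By the first part of Lemma~\ref{lem:stage}, the average potential before
stage $s$ is at least $\frac14-(s-1)\eta$. By the second part, the run
inserted at stage $s$ carries on average at least
$\frac q3(\frac14-s\eta)\ge q/24$ expected mistakes. Later insertions come
after this run, so they do not change that number. Hence some outcome of
the $k$ stages is a stream with at least $kq/24\ge\psi/9600$ expected
mistakes.

If $\epsilon\psi<100$, one run is enough. Let
$q=\max\{1,\lfloor\psi/100\rfloor\}\le\min\{T,1/\epsilon\}$ and $A=[q]$,
and choose $b$ with $\E_\varnothing X_A\ge\frac12$. If $q=1$, then
$\E_AX_A\ge\frac12$, because $h_1$ precedes all input. Otherwise
$q\delta\le\frac1{100}$, and Fact~\ref{fact:group} gives
$\E_AX_A\ge\frac16-\frac1{100}$. In both cases
$\E[M_T]\ge q/7\ge\psi/1400$.
\end{proof}

\subsection{Lower bound for general Littlestone classes}

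This reduction is the one used in~\cite{San26},
following~\cite{DSS24,LWY24}.

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Let $x_0$ be the root of a shattered tree of depth $d$. Put $z_0=(x_0,0)$
and descend along the edge labelled $0$. We build $k=\min\{d-1,T\}$
consecutive phases of $N=\lfloor T/k\rfloor$ rounds each.

Suppose the earlier phases are fixed and the current node carries the point
$x$. Feeding the learner this fixed prefix and keeping its next $N$
hypotheses defines an $(\epsilon,\delta)$-private learner with horizon $N$.
Proposition~\ref{prop:two} supplies a label $b$ and a phase in
$\{z_0,(x,b)\}^N$ with at least $10^{-4}\psi(N)$ expected mistakes. Append
this phase and descend along the edge labelled $b$. After $k$ phases, pad
the stream with $z_0$. All examples used lie on one path, so the stream is
realisable, and $\E[M_T]\ge10^{-4}k\,\psi(N)$.

The minimum in the theorem equals $d\,\psi(T/d)$. If $T<d$, then
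$k\,\psi(N)=T\psi(1)\ge T/2\ge d\,\psi(T/d)/2$. Otherwise $k\ge d/2$ and
$N\ge T/(2d)$. As $\psi$ is nondecreasing and $\psi(u/2)\ge\psi(u)/2$ for
all $u>0$, we get $k\,\psi(N)\ge d\,\psi(T/d)/4$.
\end{proof}

\section{Private predictor for Littlestone classes}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
There are three steps. The two lemmas they use are proved in
Section~\ref{sec:prediction-proofs}. Set
\begin{equation}\label{eq:parameters}
  D=2(d+2)^2,\qquad
  \lambda=\log\frac{2D}\delta,\qquad
  \tau=\frac1{32\sqrt\lambda},\qquad
  p=\frac{\epsilon^2\tau^2}{8D\lambda}.
\end{equation}

\noindent\textbf{Step 1: a deterministic rule that forgets.}
A \emph{rule} maps a finite history of labelled examples and a point to a
bit. To run it on a sequence is to apply it at each position, with the
earlier entries as history.

\begin{lemma}\label{lem:rule}
There is a rule $\cL$ with the following properties.
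\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
  \item It makes at most $D$ mistakes on any realisable sequence.
  \item If two arbitrary sequences end with the same segment $Q$, then its
    predictions on them differ in at most $D$ positions of $Q$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2: average over subsamples.}
Let $K$ contain each round independently with probability $p$. Let $\pi_t$
be the prediction of $\cL$ at $x_t$ with history
$((x_s,y_s))_{s\in K,\,s<t}$, and put $u_t=\E_K\pi_t$. The number $u_t$ is
determined by $x_t$ and the earlier examples. Since $\pi_t$ is independent
of the event $t\in K$, Lemma~\ref{lem:rule}(i) gives, on a realisable
stream,
\begin{equation}\label{eq:accuracy}
  p\sum_t|u_t-y_t|=\E_K\sum_{t\in K}|\pi_t-y_t|\le D .
\end{equation}

Now take any two neighbours at $i$, mark quantities for the second with a
prime, and let $v=(u_t-u'_t)_{t\ne i}$. For $t\ne i$ we have $\pi_t=\pi'_t$
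unless $t>i$ and $i\in K$. Hence $\|v\|_\infty\le p$. The same independence
and Lemma~\ref{lem:rule}(ii) give
\[
  p\,\|v\|_1\le\E_K\sum_{t\in K,\ t>i}|\pi_t-\pi'_t|
  \le\Prob[i\in K]\cdot D=pD ,
\]
so $\|v\|_1\le D$.

\medskip
\noindent\textbf{Step 3: add bounded noise and round.}
Let the $\xi_t$ be independent $N(0,\tau^2)$ variables, each conditioned to
lie in $[-\frac14,\frac14]$. The predictor outputs
\[
  \hat y_t=\one\{u_t+\xi_t>1/2\}.
\]

\begin{lemma}\label{lem:noise}
Let $u,u'$ be vectors of any finite length, and let $\xi$ have independent
coordinates distributed as above. If $v=u-u'$ satisfies
$\|v\|_\infty\le p$ and $\|v\|_1\le D$, then
$\Prob[u+\xi\in E]\le e^\epsilon\,\Prob[u'+\xi\in E]+\delta$ for every
measurable $E$.
\end{lemma}

Applied to the coordinates $t\ne i$, this proves joint privacy. A mistake
in round $t$ requires $|u_t-y_t|\ge\frac14$. By~\eqref{eq:accuracy}, a
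realisable stream therefore has at most
$4D/p=2^{15}D^2\lambda^2/\epsilon^2$ mistakes, whatever the noise. This is
the stated bound.
\end{proof}

\section{Open problems and discussion}

Our argument does not improve the exponent $2/3$. At
$\delta=\Theta(1/\log T)$, the gap between $\log^{2/3}T$ and $\log T$ noted
in~\cite{San26} remains. In our proof the exponent comes from a single
trade-off: a stage uses $\Theta(\log m)$ scales of the horizon and costs
$O(1/\log^2m)$ in potential.

For prediction, we do not know the optimal power of $d$. Our predictor is
not computationally efficient, since it averages over all subsamples and
evaluates Littlestone dimensions. We have also proved its privacy only for
fixed streams, as in~\cite{San26}. An efficient version, or one with the
adaptive privacy guarantee of~\cite{KMMNS23}, would be of interest.

\section{Proofs for the lower bound}\label{sec:lower-proofs}

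\begin{proof}[Proof of Lemma~\ref{lem:stage}]
The index $i$, and the index $i+r$ for each fixed $r$, is uniform on a set
that omits only $2m$ elements of $[n]$. Also $2m/n=2/m\le4/H^2$, because
$H^2\le m\sum_rr^{-2}\le2m$. So for any $c_1,\dots,c_n\in[0,1]$,
\begin{equation}\label{eq:boundary}
  \min\{\avg c_i,\ \avg c_{i+r}\}\ge\frac1n\sum_{j=1}^nc_j-\frac4{H^2}.
\end{equation}

\noindent\textbf{Mistakes on the inserted run.}
By~\eqref{eq:boundary}, $\avg X_R=\avg X_{I_i}\ge X_I-4/H^2\ge X_I^2-4/H^2$.
By Fact~\ref{fact:group}, $\E_{A'}X_R\ge\frac13(\E_AX_R-3q\delta)$.
Together these give the second inequality of the lemma.

\medskip
\noindent\textbf{The change in potential.}
Put
\[
  F_j=X_{I_j}^2,\qquad
  Z_i=\sum_{r=1}^mw_r\,(F_{i+r}-F_{i-r})\in[-1,1].
\]
Fix $i$ and $R$. The blocks $I_{i-r}$ come before $R$, so
$\E_{A'}F_{i-r}=\E_AF_{i-r}$. Applying Fact~\ref{fact:group} to $|Z_i|$, we
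obtain
\[
  \sum_{r=1}^mw_r\bigl(\E_{A'}F_{i+r}-\E_AF_{i+r}\bigr)
  =\E_{A'}Z_i-\E_AZ_i
  \ge-\E_{A'}|Z_i|-\E_A|Z_i|
  \ge-4\,\E_A|Z_i|-3q\delta .
\]
Averaging over $i$ and $R$ gives
\begin{equation}\label{eq:reduced}
  \avg\Phi(A',I')\ge\E_A\bigl[\avg F_{i+r}-4\avg|Z_i|\bigr]-3q\delta .
\end{equation}

We bound the bracket for each fixed output of the learner. Let
$\sigma=\bigl(\frac1n\sum_j(X_{I_j}-X_I)^2\bigr)^{1/2}$. Then
$\frac1n\sum_jF_j=X_I^2+\sigma^2$, so~\eqref{eq:boundary} gives
\[
  \avg F_{i+r}\ge X_I^2+\sigma^2-4/H^2 .
\]
Next set $a_j=F_j-X_I^2$ for $j\in[n]$, and $a_j=0$ otherwise. For
$j\in[n]$ we have $|a_j|\le2|X_{I_j}-X_I|$, so
$\sum_ja_j^2\le4n\sigma^2$. For each of the $n-2m\ge n/2$ possible values
of $i$, we have $HZ_i=\sum_{r=1}^m(a_{i+r}-a_{i-r})/r$. By
Cauchy--Schwarz and Fact~\ref{fact:hilbert},
\[
  \avg|Z_i|\le\Bigl(\frac2n\cdot\frac{81}{H^2}\cdot4n\sigma^2\Bigr)^{1/2}
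  \le\frac{26\sigma}H .
\]
The bracket in~\eqref{eq:reduced} is therefore at least
\[
  X_I^2+\sigma^2-\frac{104\sigma}H-\frac4{H^2}
  =X_I^2+\Bigl(\sigma-\frac{52}H\Bigr)^2-\frac{2708}{H^2}
  \ge X_I^2-\frac{3000}{H^2}.
\]
Taking $\E_A$ proves the first inequality of the lemma.
\end{proof}

For completeness, we include the standard proofs of the two facts.

\begin{proof}[Proof of Fact~\ref{fact:group}]
Changing one round at a time shows that the two output laws satisfy
$P'(E)\le e^{q\epsilon}(P(E)+q\delta)\le3P(E)+3q\delta$. Take
$E=\{f>u\}$ and integrate over $u\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:hilbert}]
The inner sum is a convolution whose Fourier multiplier has modulus
$2\,|\sum_{r=1}^m\sin(r\theta)/r|$. By Parseval's identity and symmetry, it
suffices to bound this by $9$ for $0<\theta\le\pi$. The terms with
$r\le1/\theta$ contribute at most $1$ to the sum, since
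$|\sin(r\theta)|\le r\theta$. In the other terms, the weights $1/r$ are
decreasing and at most $\theta$, while any sum of consecutive values
$\sin(r\theta)$ has modulus at most $1/\sin(\theta/2)\le\pi/\theta$. By
summation by parts, these terms contribute at most $\pi$. Finally,
$2(1+\pi)<9$.
\end{proof}

\section{Proofs for the private prediction bound}
\label{sec:prediction-proofs}

\subsection{The deterministic rule}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Write $V|_{x,y}=\{h\in V:h(x)=y\}$. To each suffix of the history,
including the empty one, associate the class of all $h\in\cH$ consistent
with it. These \emph{suffix classes} form a chain under inclusion. We
define $d+1$ experts. For $0\le\ell\le d$, expert $\ell$ predicts $1$ at
$x$ exactly when some suffix class $V$ has
$\Ldim(V)=\Ldim(V|_{x,1})=\ell$. An expert's \emph{streak} is the number of
consecutive correct predictions with which it ends when run on the history.
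The rule $\cL$ follows the expert with the longest streak, breaking ties by
index. We make three observations.

\smallskip
(a) \emph{If a suffix class $V$ has $\Ldim(V)=\Ldim(V|_{x,y})=\ell\ge0$,
then expert $\ell$ predicts $y$ at $x$.} For $y=1$ this is the definition.
Suppose $y=0$ and some suffix class $V'$ makes the expert predict $1$. The
larger of $V$ and $V'$ has dimension $\ell$, and both of its restrictions
at $x$ have dimension at least $\ell$. Joining their shattered trees under
the root $x$ gives depth $\ell+1$, a contradiction.

\smallskip
(b) \emph{On an interval of positions where some expert is always correct,
$\cL$ errs at most $d$ times.} Once another expert errs in the interval,
its streak is shorter than that of the correct expert for the rest of the
interval. So each mistake of $\cL$ rules out one more of the other $d$
experts.

\smallskip
(c) \emph{On an interval whose examples are realisable, $\cL$ errs at most
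$d(d+2)$ times, whatever precedes the interval.} Consider the suffix class
that begins at the start of the interval. Its dimension stays in
$\{0,\dots,d\}$ and never increases, so it drops at no more than $d$
positions. The remaining positions form at most $d+1$ intervals, and by~(a)
each has an expert that is always correct. By~(b), there are at most
$d+(d+1)d$ mistakes.

\smallskip
Observation~(c) proves~(i). For~(ii), we split $Q$ as $Q_1Q_2Q_3$. Let
$Q_1$ be the shortest unrealisable prefix of $Q$, or all of $Q$ if there is
none. After $Q_1$, a suffix that starts before $Q$ has an empty class and
is ignored by all experts. From then on, each expert therefore makes the
same predictions on both sequences. Let $Q_2$ be the shortest segment
immediately following $Q_1$ in which every expert errs, or all the rest if
there is none. In $Q_3$ the streaks agree as well, and hence so do the
predictions of $\cL$.

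Set aside the last positions of $Q_1$ and $Q_2$. On either sequence, $\cL$
errs at most $d(d+2)$ times in the rest of $Q_1$ by~(c), and at most $d$
times in the rest of $Q_2$ by~(b). Wherever the two predictions differ, one
of them is wrong. So they differ in at most $2+2d(d+2)+2d\le D$ positions.
\end{proof}

\subsection{Truncated Gaussian noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Assume $v\ne0$. By~\eqref{eq:parameters}, we have $\lambda\ge1$,
$\tau\le\frac14$, $p\le\frac18$, and
\[
  \|v\|_2^2\le\|v\|_\infty\|v\|_1\le pD=\frac{\epsilon^2\tau^2}{8\lambda}.
\]
On $[-\frac14,\frac14]$, each $\xi_t$ has density
$e^{-z^2/(2\tau^2)}/\kappa$, where $\kappa\ge2\tau e^{-1/2}\ge\tau$. For
$|z|\ge\frac18$, this density is at most
$32\sqrt\lambda\,e^{-8\lambda}\le e^{-\lambda}$. The event
$|\xi_t+v_t|>\frac14$ confines $\xi_t$ to an interval of length $|v_t|$ in
that region. The probability that it occurs for some $t$ is thus at most
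$\|v\|_1e^{-\lambda}\le\delta/2$.

If it occurs for no $t$, then at the point $u+\xi$ the logarithm of the
ratio of the two densities is
\[
  \frac{\|\xi+v\|_2^2-\|\xi\|_2^2}{2\tau^2}
  =\frac{\langle\xi,v\rangle}{\tau^2}+\frac{\|v\|_2^2}{2\tau^2}
  \le\frac{\langle\xi,v\rangle}{\tau^2}+\frac\epsilon2 .
\]
For real $a$ we have $\E e^{a\xi_t}=\E\cosh(a\xi_t)\le e^{a^2\tau^2/2}$,
because conditioning on $|\xi_t|\le\frac14$ can only lower the mean of a
nondecreasing function of $|\xi_t|$. The Chernoff bound gives
\[
  \Prob\Bigl[\frac{\langle\xi,v\rangle}{\tau^2}>\frac\epsilon2\Bigr]
  \le\exp\Bigl(-\frac{\epsilon^2\tau^2}{8\|v\|_2^2}\Bigr)
  \le e^{-\lambda}\le\frac\delta2 .
\]
So, with probability at least $1-\delta$, the point $u+\xi$ lies where the
density ratio is at most $e^\epsilon$. The lemma follows.
\end{proof}

\end{document}
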